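# Squared Gradient Weights are Optimal for Distance-Based Regressors in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient weighting builds a metric from the $L_1$ norms $W_i$ of the partial derivatives of a regression function. We ask what these norms guarantee when nothing else is known. For uniform inputs and absolute loss, we determine the best worst-case risk of distance-based regression up to universal constants, for all weights, dimensions, sample sizes and noise levels. It is attained by $k$-NN under the metric with diagonal $W_i^2$, with differences taken modulo 1. This regressor is also within a factor $O(\min(d,\log n))$ of the best estimator of any kind. Regression is possible uniformly in the dimension exactly when $\sum_i W_i/\log(e+1/W_i)<\infty$.

## 1 Introduction

Kpotufe and Boularias [1] proposed to run kernel and $k$-NN regression under a diagonal metric whose entries estimate $\|f_i'\|_{1,\mu}=\mathbb E|f_i'(X)|$. These averages are all that the method uses. Its analysis, however, controls the bias through the suprema of the derivatives, which can be arbitrarily larger. This leaves a basic question. *If the gradient weights are all we know about $f$, how well can a distance-based regressor do, and is weighting the coordinates the best use of them?*

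We answer this for uniform inputs on $[0,1]^d$ and absolute loss. We assume $\|f_i'\|_{1,\mu}\le W_i$, with no sparsity and no pointwise bound on $f$ or its derivatives.

- We give an explicit rate $\epsilon_n(W)$. Under the metric $(\sum_iW_i^2z_i^2)^{1/2}$, where $z=x'-x$ modulo 1, $k$-NN has risk $O(\epsilon_n)$. Every local averaging rule has worst-case risk $\Omega(\epsilon_n)$. Both constants are universal.
- One function witnesses the lower bound for all shift-invariant metrics at once. So in the worst case, even choosing such a metric with full knowledge of $f$ gains only a constant factor.
- No estimator improves on this regressor by more than a factor $O(\min(d,\log n))$. In general this factor is tight up to $(\log\log n)^2$.

The square matters. The metric of [1] has diagonal $W_i$, and every power other than 2 loses an unbounded factor.

### Most related work

The analyses in [1] and its journal version [2] give upper bounds in terms of suprema of derivatives. Later work on gradient-based metrics estimates the gradient outer product [3], or treats sparse polynomials [4] and continuous index models [5]. We know of no earlier matching bounds for these methods in terms of the $L_1$ weights alone.

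For fixed $d$ and large $n$, minimax rates over anisotropic classes are well understood [6, 7], and our first example in Section 5 is of that classical form. The constants in those results depend on $d$. Ingster and Stepanova [8] allow growing dimension for $L_2$ ellipsoids. Under squared loss, linear smoothers are suboptimal on total variation classes [9], so our choice of loss matters.

The weights are continuous analogues of the influences of a Boolean function [10]. The sum in our abstract is the one in Talagrand's variance inequality [11], which has a converse [12]. Friedgut's junta theorem [13] was extended to solid cubes and grids in [14, 15]. In our notation, the bound of [15] says that an indicator is $\epsilon$-close to a function of $\exp(O(\sum_iW_i/\epsilon))$ coordinates. This is too coarse to determine the risk, and Lemma 1 sharpens it to $\prod_i(1+O(W_i/\epsilon))$, for real-valued functions. Its proof adapts the martingale and log-Sobolev argument of Falik and Samorodnitsky [16] and Rossignol [17]. Our hard functions are weighted, multiscale relatives of tribes [18] and of Talagrand's random DNFs [19].

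## 2 Technical motivation

Points of $[0,1]^d$ are added modulo 1, and differences are represented in $[-\frac12,\frac12)^d$. We do not assume that $f$ is periodic. Norms refer to Lebesgue measure, and $|\cdot|$ applied to a set denotes volume or cardinality.

**Bias is governed by shifts:** Averaging over neighbors at offset $z$ costs at most
$$\omega_f(z)\triangleq\int|f(x+z)-f(x)|\,dx\ \le\ 2\sum_i\|f_i'\|_1\,|z_i|.\tag{1}$$
The inequality follows by shifting one coordinate at a time, since closing an interval into a circle at most doubles the variation. Variance is small when the neighborhood has large volume. We therefore look for the largest set of offsets on which $\omega_f$ is small.

**Small weights count for less than their sum:** Inequality (1) is wasteful when many weights are small. Fix $\epsilon>0$ and define
$$u_i\triangleq W_i/\epsilon,\qquad \bar u_i\triangleq\min(1,u_i),\qquad P\triangleq\prod_i\max(1,u_i),\qquad \ell_i\triangleq\log\frac1{Pu_i}.$$
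For $s>0$ let
$$R_s\triangleq\{i:\ell_i\le s\},\qquad \Phi(s)\triangleq\sum_i\frac{\bar u_i}{\max(s,\ell_i)}.$$
The set $R_s$ contains every $i$ with $u_i\ge1$, and its members satisfy $\bar u_i\ge e^{-s}/P$. Hence
$$\sum_{i\in R_s}\bar u_i\le s\Phi(s),\qquad |R_s|\le s\Phi(s)Pe^s.\tag{2}$$
The next lemma is proved in the appendix.

**Lemma 1** (Dropping small weights). *Let $f$ be $C^1$ on $[0,1]^d$ with $\|f_i'\|_1\le W_i$, and let $X$ be uniform. For all $\epsilon,s>0$,*
$$\big\|f-\mathbb E[f\mid X_{R_s}]\big\|_1\le\big(\tfrac12+10\,\Phi(s)\big)\epsilon.$$

For instance, $s=\sum_i\bar u_i$ gives $\Phi(s)\le1$. So $f$ is within $11\epsilon$ of a function of at most $Pe^{2s}\le\prod_i(1+8W_i/\epsilon)$ coordinates. We drop coordinates only in the analysis. The regressor keeps all of them.

## 3 The regressors

We are given i.i.d. samples $\{(X_l,Y_l)\}_{l=1}^n$. The *gradient-weighted $k$-NN regressor* $f_{n,k}(x)$ averages the labels of the $k$ samples with smallest $\rho(X_l-x)$, where
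$$\rho(z)\triangleq\Big(\sum_iW_i^2z_i^2\Big)^{1/2}.$$
The metric does not depend on $n$ or on the noise.

We compare it with all *local averaging rules* [20]. These have the form $\hat f(x)=\sum_lw_lY_l$, where $w$ is a probability vector depending on $x,X_1,\dots,X_n$. They include $k$-NN and kernel regression under any metric and any nonnegative kernel. A rule is *shift-invariant* if $w$ depends only on the differences $X_l-x$ modulo 1.

## 4 Optimality of the metric $\rho$

### 4.1 Theoretical setup

#### 4.1.1 Marginal and risk

The marginal $\mu$ is uniform on $[0,1]^d$. The risk is $\mathrm{Risk}(\hat f,f)\triangleq\mathbb E|\hat f(X)-f(X)|$, where $X\sim\mu$ is independent of the sample.

#### 4.1.2 Regression function and noise

For $W\in(0,\infty)^d$, let $\mathcal F(W)$ be the set of $C^1$ functions on $[0,1]^d$ with $\|f_i'\|_1\le W_i$ for all $i$. The output is $Y=f(X)+\eta$ with independent noise $\eta\sim\mathcal N(0,\sigma^2)$, $\sigma\ge0$. The upper bounds use only that $\eta$ has conditional mean 0 and conditional variance at most $\sigma^2$. Write
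$$\mathcal G_n\triangleq\min_{k\le n}\sup_{f\in\mathcal F(W)}\mathrm{Risk}(f_{n,k},f),\qquad \mathcal M_n\triangleq\inf_{\hat f}\sup_{f\in\mathcal F(W)}\mathrm{Risk}(\hat f,f),$$
where the infimum is over all estimators.

#### 4.1.3 Parameters varying with $\epsilon$

Let $L$ be the smallest $s\ge1$ with $\Phi(s)\le1$, and let $R\triangleq R_L$. For $\lambda\in(0,1]$ put
$$S_\lambda\triangleq\sum_{i\in R}\min(u_i,\lambda),\qquad N_\lambda\triangleq\prod_{i\in R}\max(1,u_i/\lambda).$$
A box with sides $\min(1,\lambda/u_i)$, $i\in R$, has volume $1/N_\lambda$. On the centered box, the coordinates in $R$ contribute at most $\epsilon S_\lambda$ to (1).

Let $\lambda_*$ be the largest $\lambda\in(0,1]$ with $S_\lambda\le1$. Set $N=N(\epsilon)\triangleq N_{\lambda_*}$ and $k(\epsilon)\triangleq\max(1,\lceil\sigma^2/\epsilon^2\rceil)$. Our rate is
$$\epsilon_n\triangleq\inf\{\epsilon>0:\ k(\epsilon)N(\epsilon)\le n\}.$$

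We will use three facts:
$$\Phi(L)<1\Rightarrow L=P=1;\qquad N>1\Rightarrow S_{\lambda_*}=\Phi(L)=1;\qquad P\le N\le\exp(Pe^{2L}).\tag{3}$$
For the first, continuity gives $L=1$, and then no $u_i$ reaches 1. For the second, some $i\in R$ has $u_i>\lambda_*$, so $S_{\lambda_*}=1$ whether or not $\lambda_*=1$. If $L=1$, then $\Phi(1)\ge S_{\lambda_*}=1$. For the third, $N\ge N_1=P$. If $N>1$ then $\lambda_*\ge1/|R|$, so (2) gives
$$\log N\le\log P+|R|\sum_{i\in R}\bar u_i\le P+L^2Pe^L\le Pe^{2L}.$$
Since $P\to\infty$ as $\epsilon\to0$, and $kN=1$ for large $\epsilon$, we have $0<\epsilon_n<\infty$.

### 4.2 Main theorems

The constants $c,C>0$ below are universal. The theorems hold for all $d,n\ge1$, $\sigma\ge0$ and $W$.

**Theorem 1.** *We have $\mathcal G_n\le91\,\epsilon_n$. Conversely, there is a smooth periodic $f^*\in\mathcal F(W)$ such that*

*(a) every local averaging rule has risk at least $c\,\epsilon_n$ on some shift of $f^*$;*

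*(b) every shift-invariant local averaging rule has risk at least $c\,\epsilon_n$ on $f^*$ itself.*

All shifts of $f^*$ lie in $\mathcal F(W)$, so (a) identifies the minimax risk of local averaging. In (b) the rule is chosen after $f^*$. This covers any shift-invariant metric learned from separate data, however much data and computation are used.

**Theorem 2.** $\ \mathcal M_n\le\mathcal G_n\le C\min(d,\,1+\log n)\,\mathcal M_n$.

**Theorem 3.** *Fix $\sigma$ and a positive sequence $W_1,W_2,\dots$, and use its first $d$ terms in dimension $d$. If*
$$\sum_i\frac{W_i}{\log(e+1/W_i)}<\infty,\tag{4}$$
*then $\sup_d\mathcal G_n\to0$ as $n\to\infty$. Otherwise, for every $n$, $\mathcal M_n\to\infty$ as $d\to\infty$.*

### 4.3 Proof of Theorem 1

We fix $\epsilon$ and write $k=k(\epsilon)$. We show that the risk is $O(\epsilon)$ when $kN\le n$, and $\Omega(\epsilon)$ otherwise.

Let $v(z)$ be the volume of the ball $\{z':\rho(z')\le\rho(z)\}$. If $z$ is uniform, then $v(z)$ is uniform on $[0,1]$. The main point of the next lemma is that coordinates outside $R$ disturb the metric very little.

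**Lemma 2** (Shifts within $\rho$-balls). *For $f\in\mathcal F(W)$, $\lambda\in(0,1]$ and almost every $z$,*
$$\omega_f(z)\le(43+2S_\lambda)\max\big(1,N_\lambda v(z)\big)\,\epsilon.$$

*Proof.* Rescale so that $\epsilon=1$, and write $S=S_\lambda$. We have $\Phi(L/2)\le2$. By Lemma 1, $f$ is within $20.5$ of $\phi=\mathbb E[f\mid X_{R_{L/2}}]$, and $\|\phi_i'\|_1\le u_i$. Let $m$ be the number of $i\in R_{L/2}$ with $u_i>\lambda$. Apply (1) to $\phi$, and Cauchy–Schwarz to these $m$ coordinates:
$$\omega_f(z)\le41+S+2\sqrt m\,\rho(z).\tag{5}$$

Let $\tau=\sum_{i\notin R}u_i^2$ and $\rho_0=\frac12\sqrt{\lambda S+\tau}$. For $t\ge1$, the ball of radius $t\rho_0$ contains the box
$$\{z:\ |z_i|\le\tfrac12\min(1,t\lambda/u_i)\text{ for all }i\in R\}.$$
Either this box is the whole space, or one of its sides is $t$ times its length at $t=1$. In the latter case its volume is at least $t/N_\lambda$. Hence, whenever $v(z)<1$,
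$$\rho(z)\le\rho_0\max\big(1,N_\lambda v(z)\big).\tag{6}$$

Now $m\lambda\le S$, and $m\le LPe^{L/2}$ by (2). Since $\ell e^{-\ell}$ decreases for $\ell\ge1$,
$$\tau=\frac1P\sum_{i\notin R}\frac{u_i}{\ell_i}\,\ell_ie^{-\ell_i}\le\frac{Le^{-L}}P.$$
Thus $m\tau\le L^2e^{-L/2}\le4$, and $2\sqrt m\,\rho_0\le S+2$. Combine this with (5) and (6). $\square$

**Lemma 3** (Risk of $k$-NN). *If $kN_\lambda\le n$, then $\mathrm{Risk}(f_{n,k},f)\le(87+4S_\lambda)\epsilon$ for all $f\in\mathcal F(W)$.*

*Proof.* The noise contributes at most $\sigma/\sqrt k\le\epsilon$. A sample at offset $z$ is selected when fewer than $k$ others are closer. So the bias contributes at most
$$\int\omega_f(z)\,\gamma(v(z))\,dz,\qquad\gamma(v)\triangleq\frac nk\,\mathbb P\big(\mathrm{Bin}(n-1,v)<k\big).\tag{7}$$
Here $\gamma$ is the density of a random one of the $k$ smallest of $n$ uniform variables. Its mean is $(k+1)/(2n+2)\le k/n$. By Lemma 2, (7) is at most $(43+2S_\lambda)(1+N_\lambda k/n)\epsilon$. $\square$

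**Remark** (Other marginals, estimated weights). Suppose $\mu$ has a density in $[1/\Lambda,\Lambda]$ and $\|f_i'\|_{1,\mu}\le W_i$. Then $f/\Lambda\in\mathcal F(W)$, and (7) holds with $\Lambda^2\gamma(v/\Lambda)$ in place of $\gamma(v)$. The bound grows by a factor of at most $\Lambda^5$. Suppose instead that the metric uses weights estimated within a factor $\kappa$ on separate data. Its ball through $z$ contains the $\rho$-ball of radius $\rho(z)/\kappa^2$. So (6), and with it the bound, loses a factor of at most $\kappa^2$.

The lower bounds use unions of *boxes*, meaning products of arcs and full circles. The *variation along $i$* of a function is its total variation around the $i$th circle, averaged over the other coordinates. The following lemma is proved in the appendix.

**Lemma 4** (Hard boxes). *There is a universal $K\ge1$ with the following property. If $\Phi(L)=1$, there is a finite family of boxes such that*

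*(i) the indicator of the union of any subfamily has variation at most $8Ku_i$ along each $i$;*

*(ii) each box has volume at most $e^{-L}/(2P)$, and the points lying in exactly one box have volume at least $0.09$;*

*(iii) if $N>1$, the indicator $g$ of the whole union satisfies $\omega_g\ge1/4$ outside a set $G$ with $|G|\le1/(8N)$.*

Put $\alpha\triangleq\epsilon/(8K)$. Take $\alpha$ times any of these indicators and convolve it with a narrow smooth bump. By (i), the result is a periodic member of $\mathcal F(W)$. It takes values in $[0,\alpha]$ and differs from the original on a set of arbitrarily small volume.

**Lemma 5** (Local averaging). *If $n<kN$, there is a smooth periodic $f^*\in\mathcal F(W)$ such that every local averaging rule has risk at least $\alpha/20$, on average over the shifts of $f^*$.*

*Proof.* Given the inputs, the error of a rule is Gaussian, with some mean $b$ and variance $\sigma^2\|w\|_2^2$. Its expected absolute value is at least $\max(|b|,\,0.79\,\sigma\|w\|_2)$. Note also that $k\ge2$ implies $k-1<\sigma^2/\epsilon^2$.

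If $N=1$, then $n\le k-1$ and $\sigma\|w\|_2\ge\sigma/\sqrt n\ge\epsilon$. So $f^*=0$ works.

If $N>1$, Lemma 4 applies by (3). Consider $\alpha g(\cdot+\theta)$ with $\theta$ uniform. Since $g$ takes two values and $w\ge0$, the terms of $b$ all have the same sign. With $I=\{l:X_l-X\in G\}$,
$$\mathbb E_\theta|b|=\alpha\sum_lw_l\,\omega_g(X_l-X)\ge\frac\alpha4\sum_{l\notin I}w_l.$$
We have $\mathbb E|I|<k/8$, so $|I|\le k-1$ with probability at least $7/8$. Work on this event.

If $I$ carries at most half of $w$, then $\mathbb E_\theta|b|\ge\alpha/8$. Otherwise $k\ge2$, and $\sigma\|w\|_2\ge\sigma/(2\sqrt{k-1})\ge\epsilon/2$. In both cases the conditional risk is at least $\alpha/8$, so the average risk is at least $7\alpha/64$.

Finally, changing the target by $\delta$ in $L_1$ changes the risk of any rule by at most $(n+1)\delta$. So we may take for $f^*$ a smoothed version of $\alpha g$. $\square$

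To finish the proof of Theorem 1, apply Lemma 3 with $\lambda=\lambda_*$ to each $\epsilon$ with $kN\le n$. This gives $\mathcal G_n\le91\epsilon_n$. Lemma 5 with $\epsilon=\epsilon_n/2$ gives (a). It also gives (b), because a shift-invariant rule has the same risk on all shifts. $\square$

### 4.4 Proof of Theorems 2 and 3

The same boxes give a bound for all estimators, by Assouad's method.

**Lemma 6** (All estimators). *If $n<kPe^{L-1}$, then $\mathcal M_n\ge\alpha/50$.*

*Proof.* Suppose two targets differ by $a$ at a point, and their sample laws are within total variation $1/2$. Then any estimator has expected error at least $a/4$ at that point, on average over the two targets.

If $\Phi(L)<1$, then $n<k$ by (3), so $n<\sigma^2/\epsilon^2$. The constant targets $0$ and $\epsilon$ have Kullback–Leibler divergence at most $1/2$. Pinsker's inequality gives $\mathcal M_n\ge\epsilon/4$.

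If $\Phi(L)=1$, let the target be $\alpha$ times the indicator of the union of a uniformly random subfamily from Lemma 4. Adding a box $B$ changes the target only inside $B$. It changes it by exactly $\alpha$ on the points lying in no other box. By (ii), $n|B|\le k/2$.

If $k=1$, the two sample laws are therefore within total variation $1/2$. If $k\ge2$, then $k\le2\sigma^2/\epsilon^2$. The divergence is then at most $n|B|\alpha^2/(2\sigma^2)\le1/2$, with the same conclusion.

Summing over boxes, the average risk is at least $0.09\,\alpha/4$. We may assume that estimators take values in $[0,\alpha]$, and then smoothing the targets changes the risk arbitrarily little. $\square$

*Proof of Theorem 2.* Take any $\epsilon>400K\mathcal M_n$. Lemma 6 forces $n\ge kPe^{L-1}$, so $L\le1+\log n$. Also $L\le d$, since $\Phi(d)\le1$. Apply Lemma 3 with $\lambda=1$, for which $N_1=P$ and $S_1\le L$. This gives $\mathcal G_n\le91L\epsilon$. $\square$

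*Proof of Theorem 3.* Fix $\epsilon$. Under (4), $W_i\to0$, so $P$ does not depend on $d$ once $d$ is large. The infinite series $\Phi(1)$ then converges, and $\Phi(s)\to0$ as $s\to\infty$ by dominated convergence. Thus $L$ is bounded in $d$, and by (3) so is $N$. Hence $\sup_d\epsilon_n\le\epsilon$ for large $n$.

Conversely, suppose $Pe^L\le M$ for infinitely many $d$. Since $\ell_i\le\log(1/u_i)$,
$$\sum_{i\ge1}\frac{\bar u_i}{\max(\log M,\log(1/u_i))}\le1,$$
which implies (4). So if (4) fails, then $Pe^L\to\infty$ for every $\epsilon$. Lemma 6 then gives $\mathcal M_n\to\infty$. $\square$

## 5 Examples

### 5.1 Some weight profiles

**Fixed dimension.** For $\epsilon\le\min_iW_i$ we have $R=[d]$ and $\lambda_*=1/d$. So for $\sigma>0$ and $n\to\infty$,
$$\epsilon_n\sim\Big(\frac{d^d\,\sigma^2\,W_1\cdots W_d}{n}\Big)^{1/(d+2)}.$$

**Equal weights.** Let $W_i=1/d$, $d\ge3$ and $\sigma=0$. Let $\epsilon^*\asymp1/\log d$ solve $\epsilon\log(d\epsilon)=1$. For $\epsilon<\epsilon^*$ we have $R=[d]$ and $N=\epsilon^{-d}$. At $\epsilon^*$ we have $R=\emptyset$ and $N=1$. Hence
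$$\epsilon_n=\min(n^{-1/d},\epsilon^*).$$
The rate first grows with $d$ and then falls. Its maximum over $d$ has order $1/\log\log n$.

**Slow decay.** Let $W_i=1/(i\log^a(i+1))$ with $a\ge0$. Condition (4) holds exactly when $a>0$. For $0<a\le1$ the weights are not summable, so (1) alone gives no bound uniform in $d$. The regressor is nevertheless consistent uniformly in $d$. For $a=0$ no estimator is.

### 5.2 Discussion of sharpness

Both propositions are proved in the appendix. The first concerns the power of the weights, which is $q=1$ in [1].

**Proposition 1.** *Let $d=2$, $\sigma=0$, $W=(1,\delta)$ with $\delta<1$, and $q\ge0$. For all large $n$ and every $k$, $k$-NN under the metric with diagonal $W_i^q$ has worst-case risk at least $c\,\delta^{-|q-2|/4}\epsilon_n$.*

The second shows that the factor in Theorem 2 cannot be removed.

**Proposition 2.** *Let $d=\lceil\log n\rceil$, $\sigma=0$ and $W_i=1/d$. For large $n$, $\mathcal G_n/\mathcal M_n\ge c\log n/(\log\log n)^2$.*

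## 6 Final remarks

The $L_1$ gradient weights alone determine the worst-case risk of distance-based regression, and one fixed metric attains it at every sample size.

We took the weights as given, or as known within a constant factor, and did not study how to estimate them in high dimension. Our proofs also rely on wrapped differences, which give all balls of a given radius the same mass. We have not proved a dimension-free bound without wrapping.

## Appendix

## A Dropping small weights

The binary digits of a uniform point are independent fair bits. Index them by $(i,b)$, for digit $b\ge1$ of coordinate $i$. For a finite set $A$ of digits, let $\chi_A$ be the Walsh character and $\hat g(A)=\mathbb E[g\chi_A]$. Let $g^{i,b}$ be $g$ with digit $(i,b)$ of its argument flipped. The flip exchanges points at distance $2^{-b}$ along coordinate $i$. So, for square-integrable $g$ and Lipschitz $g$ respectively,
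$$\|g-g^{i,b}\|_2^2=4\sum_{A\ni(i,b)}\hat g(A)^2,\qquad\|g-g^{i,b}\|_1\le2^{1-b}\|g_i'\|_1.\tag{8}$$

**Lemma 7** (Log-Sobolev inequality [21]). *A nonzero square-integrable function $D$ of independent fair bits satisfies*
$$\mathbb E\big[D^2\log(D^2/\|D\|_2^2)\big]\le2\sum_A|A|\hat D(A)^2.$$

The case of countably many bits follows from the finite case by martingale convergence. By Jensen's inequality, the left side is at least $\|D\|_2^2\log(\|D\|_2^2/\|D\|_1^2)$.

**Lemma 8.** *Let $g:[0,1]^d\to[0,1]$ be Lipschitz, $a_i=\|g_i'\|_1$, and $t_1\ge\dots\ge t_d>0$. For $0\le m\le d$,*
$$\big\|g-\mathbb E[g\mid X_{[m]}]\big\|_2^2\le2\sum_it_ia_i+\sum_{i>m}a_i^2e^{1/(2t_i)}.$$

*Proof.* Let $D_i=\mathbb E[g\mid X_{[i]}]-\mathbb E[g\mid X_{[i-1]}]$. The left side equals $\sum_{i>m}\|D_i\|_2^2$, and $\|D_i\|_1\le a_i$. If $\|D_i\|_2^2>a_i^2e^{1/(2t_i)}$, then Lemma 7 gives
$$\|D_i\|_2^2\le4t_i\sum_A|A|\hat D_i(A)^2.$$
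The expansion of $D_i$ consists of the terms of $g$ whose largest coordinate is $i$. For these terms, $t_i|A|\le\sum_{(j,b)\in A}t_j$. So the right sides sum to at most $\sum_{j,b}t_j\|g-g^{j,b}\|_2^2$. Since $|g-g^{j,b}|\le1$, (8) bounds this by $2\sum_jt_ja_j$. $\square$

*Proof of Lemma 1.* Rescale so that $\epsilon=1$, and order the coordinates by decreasing $u_i$. Then $R_s=[m]$ for some $m$, and $t_i=1/\max(s,\ell_i)$ is nonincreasing.

We split both the domain and the range of $f$. Cut coordinate $i$ into $n_i=\max(1,\lfloor u_i\rfloor)$ equal intervals, which gives $Q\le P$ cells. For $y\in\mathbb Z$ let $g_y=\min(1,(f-y)_+)$. Restrict $g_y$ to a cell $H$ and rescale $H$ to the unit cube. Let $a_i(H,y)$ be the $L_1$ norm of the $i$th derivative of the result. Then
$$\frac1Q\sum_{H,y}a_i(H,y)\le\frac{u_i}{n_i}\le2\bar u_i.$$
For $i>m$ we have $n_i=1$, and each $a_i(H,y)\le Qu_i\le e^{-\ell_i}$. Therefore
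$$\frac1Q\sum_{H,y}a_i(H,y)^2e^{\ell_i/2}\le u_ie^{-\ell_i/2}\le\frac{u_i}{\ell_i}.$$

Let $X'$ be $X$ with the coordinates $i>m$ resampled. It lies in the same cell as $X$. Lemma 8, averaged over cells and summed over $y$, gives
$$\sum_y\mathbb E\big(g_y(X)-g_y(X')\big)^2\le2\big(4\Phi(s)+\Phi(s)\big).$$

Now $|f(X)-f(X')|=\sum_y|g_y(X)-g_y(X')|$. All but at most two terms are 0 or 1, and each term exceeds its square by at most $1/4$. Hence $\mathbb E|f(X)-f(X')|\le\frac12+10\Phi(s)$. Jensen's inequality finishes the proof. $\square$

## B Construction of the boxes

We use the following concentration inequality.

**Lemma 9** (Wu [22]). *Let $F$ be a bounded functional of a Poisson process with intensity $\nu$, and let $D_BF$ be the change in $F$ when a point $B$ is added. If always $|D_BF|\le a$ and $\int(D_BF)^2d\nu(B)\le V$, then for $r>0$,*
$$\mathbb P(F<\mathbb EF-r)\le\exp\Big(-\frac r{2a}\log\Big(1+\frac{ar}V\Big)\Big).$$

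*Proof of Lemma 4.* We take $K=e^{200}$, without trying to optimize it.

**Step 1: scales.** Let $L_j=2^jL$, $T_0=R$, and $T_j=R_{L_j}\setminus R_{L_{j-1}}$ for $j\ge1$. By (2), $|T_j|\le L_jPe^{L_j}$. Let $p_j$ be the contribution of $T_j$ to $\Phi(L)$, so that $\sum_jp_j=1$.

We define a probability vector $(q_j)$. If $p_0\ge1/5$, put $q_0=1$. Otherwise call $j\ge1$ *good* if $p_j\ge e^{-L_{j-1}}$. Since $\sum_{j\ge1}e^{-2^{j-1}}<0.53$, the good indices have total mass $p\ge1/4$. Put $q_j=p_j/p$ for good $j$, and $q_j=0$ for the others.

Set $r_i=u_i$ for $i\in R$. For $j\ge1$ with $q_j>0$ and $i\in T_j$, set $r_i=u_i/q_j$. In the latter case $u_i\le e^{-L_{j-1}}\le q_j$, so $r_i\le1$. Moreover $\sum_{i\in T_j}r_i\ge pL_{j-1}$. Thus, whenever $q_j>0$,
$$\sum_{i\in R\cup T_j}\min(1,r_i)\ge L_j/8,\qquad\prod_{i\in R\cup T_j}\max(1,r_i)=P.\tag{9}$$

**Step 2: one random box.** Draw $j$ from $(q_j)$. Then *cut* each $i\in R\cup T_j$ independently with probability $\min(1,Kr_i)$. A cut coordinate is restricted to a uniformly placed arc of length $h_i=1/(2\max(1,Kr_i))$. The other coordinates are unrestricted. Let $\Pi$ be the law of the resulting box $B$, and let $m_i$ be the probability that $i$ is cut. For every coordinate that can be cut,
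$$m_i/h_i=2Ku_i.\tag{10}$$

Given $j$, the mean side length along $i\in R\cup T_j$ is at most $K^{-\min(1,r_i)}/\max(1,r_i)$. There are three cases.

- For $r_i\ge1$, the side is $1/(2Kr_i)$.
- For $1/K\le r_i\le1$, use that $\log(2Kr)-r\log K$ is concave in $r$ and positive at both endpoints.
- For $r_i<1/K$, the mean is $1-Kr_i/2\le K^{-r_i}$.

By (9), it follows that
$$\mathbb E\big[|B|\ \big|\ j\big]\le P^{-1}K^{-L_j/8}.\tag{11}$$
This remains true if we also condition on a given coordinate being cut.

An arc of length $h\le1/2$ overlaps its shift by $z_i$ in a fraction $(1-|z_i|/h)_+$ of its length. Hence
$$\mathbb E\,\frac{|B\cap(B-z)|}{|B|}\le\prod_{i\in R}(1-2Ku_i|z_i|)_+\le e^{-2}\tag{12}$$
for all $z$ outside $G_0\triangleq\{z:K\sum_{i\in R}u_i|z_i|\le1\}$.

**Step 3: $G_0$ is small if $N>1$.** Write $\lambda=\lambda_*$, so that $S_\lambda=1$. The function $\psi(y)=\int_{-1/2}^{1/2}e^{-y|t|}dt$ is log-convex, with $\psi(0)=1$ and $\psi(y)\le2/y$. So $\psi(64u_i/\lambda)$ is at most $\lambda/(32u_i)$ if $u_i\ge\lambda$, and at most $32^{-u_i/\lambda}$ otherwise. By Markov's inequality,
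$$|G_0|\le e^{64/(K\lambda)}\prod_{i\in R}\psi(64u_i/\lambda)\le\frac1N\Big(\frac{e^{64/K}}{32}\Big)^{1/\lambda}\le\frac1{16N}.$$

**Step 4: many boxes.** Let $\beta=P^{-1}K^{-L/16}\le e^{-L}/(2P)$. Take a Poisson process of boxes with intensity
$$\nu(dB)=\mathbf 1_{\{|B|\le\beta\}}\,|B|^{-1}\,\Pi(dB).$$
This measure is finite, since there are finitely many shapes. The number of boxes covering a point is Poisson with mean $\vartheta=\Pi(|B|\le\beta)$, and $\vartheta\in[0.99,1]$ by (11). Let $g_0$ be the indicator of their union. We consider three events.

*Many points are covered once.* The volume covered exactly once has mean $\vartheta e^{-\vartheta}\ge0.36$ and is at most 1. So it is at least $0.1$ with probability greater than $1/4$.

*Few shifts nearly preserve $g_0$.* Fix $z\notin G_0$. By (12), the number of boxes covering $x$ but not $x+z$ is Poisson with mean at least $\vartheta-e^{-2}\ge0.8$. It is independent of the number covering $x+z$. The same holds with the two points exchanged, so
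$$\mathbb E\,\omega_{g_0}(z)\ge2e^{-1}(1-e^{-0.8})\ge0.4.$$
Adding a box $B$ changes $\omega_{g_0}(z)$ by at most $2|B|$. Apply Lemma 9 with $a=2\beta$, $V=4\beta$ and $r=0.1$, and then the last bound in (3):
$$\mathbb P\big(\omega_{g_0}(z)<0.3\big)\le e^{-1/(1000\beta)}\le\frac1{1000N}.$$
So with probability at least $0.9$, the set $G_1=\{z\notin G_0:\omega_{g_0}(z)<0.3\}$ has volume at most $1/(100N)$.

*Little volume is overloaded.* Let $V_i$ be the sum of the volumes of the boxes that cut $i$. Call $i$ *overloaded* if $V_i>2m_i$. We have $\mathbb EV_i\le m_i$. For $i\in T_j$, (11) gives $\operatorname{Var}V_i\le m_iP^{-1}K^{-L_j/8}$. An overloaded $i$ satisfies $V_i\le2(V_i-\mathbb EV_i)^2/m_i$. Therefore
$$\mathbb E\sum_{i\text{ overloaded}}V_i\le2\sum_jL_je^{L_j}K^{-L_j/8}\le10^{-3}.$$
With probability at least $0.9$, this sum is at most $0.01$.

**Step 5: pruning.** Some realization satisfies all three events. Delete from it every box that cuts an overloaded coordinate. The deleted volume is at most $0.01$.

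By (10), any union of remaining boxes has variation at most $2\cdot2m_i/h_i=8Ku_i$ along $i$, which is (i). The volume covered exactly once is still at least $0.09$, which gives (ii). Finally, $\omega_g\ge0.28$ outside $G=G_0\cup G_1$. If $N>1$, Step 3 gives $|G|\le1/(8N)$, which is (iii). $\square$

## C Sharpness

*Proof of Proposition 1.* For large $n$, the value $\epsilon=2\sqrt{\delta/n}$ has $N=n$. So $\epsilon_n\le2\sqrt{\delta/n}$.

The step function $W_i\mathbf 1_{\{x_i<1/2\}}$ is an $L_1$ limit of members of $\mathcal F(W)$. It takes two values and has $\omega(z)=2W_i|z_i|$. The risk of $k$-NN on it is therefore $2W_i\mathbb E|Z_i|$, where $Z$ is the offset of a random one of the $k$ neighbors.

As in (7), the density of $Z$ is at most $n$ and is nonincreasing in the distance. So $Z$ is a mixture of uniform laws on balls, and balls of area at least $1/(2n)$ carry at least half of the mixture. For large $n$, such a ball has half-widths at least $\delta^{q/4}/\sqrt{2\pi n}$ and $\delta^{-q/4}/\sqrt{2\pi n}$. It is convex and symmetric in both axes, so the mean of $|z_i|$ over it is at least a third of the half-width. The worst-case risk is thus at least
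$$c\max(\delta^{q/4},\delta^{1-q/4})/\sqrt n=c\,\delta^{-|q-2|/4}\sqrt{\delta/n}.\qquad\square$$

*Proof of Proposition 2.* By Theorem 1 and Section 5.1, $\mathcal G_n\asymp1/\log\log n$. To bound $\mathcal M_n$, we apply the low-degree algorithm of [23] to each level set $g_y=\mathbf 1_{\{f>y\}}$, $y\in\mathbb R$.

Let $\mathcal A$ consist of the sets of at most $D$ digits $(i,b)$, all with $b\le D$. Then $|\mathcal A|\le(dD+1)^D$. Define
$$\tilde g_y=g_y(X_1)+\sum_{A\in\mathcal A}\frac{\chi_A}{n-1}\sum_{l\ge2}\big(g_y(X_l)-g_y(X_1)\big)\chi_A(X_l),$$
$$\hat f=Y_1+\int\big(\mathbf 1_{\{\tilde g_y>1/2\}}-g_y(X_1)\big)\,dy.$$
The risk of $\hat f$ is at most $4\int\mathbb E\|\tilde g_y-g_y\|_2^2\,dy$.

The variance terms integrate to at most $|\mathcal A|\,\mathbb E|f(X_1)-f(X_2)|/(n-1)\le|\mathcal A|/(n-1)$. For the bias, (8) gives
$$\int\sum_{A\ni(i,b)}\hat g_y(A)^2\,dy=\tfrac14\|f-f^{i,b}\|_1\le2^{-b-1}/d.$$
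Sets of more than $D$ digits thus contribute at most $1/(2D)$. Sets containing a digit with $b>D$ contribute at most $2^{-D-1}$. Hence
$$\mathcal M_n\le\frac4D+\frac{4(dD+1)^D}{n-1}.$$
Taking $D=\lfloor\log n/(3\log\log n)\rfloor$ gives $\mathcal M_n=O(\log\log n/\log n)$. $\square$
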